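# A short proof of the optimal production quantity theorem for a warm/cold process

Claude

*Autonomous unpublished manuscript*

We revisit the lot sizing model of Toy and Berk (2006), in which a setup is cheaper when the previous period's output reaches a threshold. Their main theorem describes the quantities in an optimal production series. We derive it from one exchange between two periods, under their assumptions: Wagner-Whitin-type costs, demands within non-decreasing capacities, non-increasing warm setup costs, and positive thresholds at which staying warm costs no more than restarting. One inequality that is printed as strict can hold with equality. We prove it in weak form, prove that it is strict outside three boundary cases, and give a counterexample to strictness in each case. The same exchange also yields their capacity-constrained series theorem.

## 1. Introduction

A furnace or production line that runs to the end of one period can often enter the next without a full setup. Such a process is called *warm*, and one that must be restarted is called *cold*. Toy and Berk (2006) model this by a threshold: the process can stay warm if output reaches the threshold, and a charge is then paid on the unused capacity. A lot size therefore affects both the inventory carried and the price of the next setup.

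Their central result is the optimal production quantity theorem (their Theorem 2). It says that a run of production in an optimal plan has three phases, some of which may be empty. At first, each period makes the least amount that meets demand and keeps the process warm. One period then makes a residual lot, and the remaining periods run at capacity. The lots in the last two phases also obey an explicit economic bound.

We briefly recall the related work; Brahimi *et al.* (2017) give a survey. Structural results for dynamic lot sizing begin with Wagner and Whitin (1958). For capacitated problems, Florian and Klein (1971) showed that some optimal plan has at most one partial lot between successive periods of zero inventory. Versions of this principle cover piecewise concave costs (Swoveland, 1975; Papadopoulos, 2026) and minimum order quantities (Hellion *et al.*, 2012; Mehiri *et al.*, 2026). The principle limits the number of exceptional lots, but it gives neither the order of the phases nor the economic bound. For warm/cold processes, Berk *et al.* (2008) treat lost sales with negligible warm setup costs, and Toy and Berk (2013) develop heuristics.

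The closest work is the original proof, which is the only one we know in this generality. Its Lemma 1 obtains the economic bound by spreading an excess over the later periods of a series, recomputing their bounds, evaluating the cost difference in several cases, and repeating if necessary. Two further exchange lemmas, a corollary and a backward induction then give the phases.

Postponing production is a classical device (see Baker *et al.*, 1978; Bitran and Yanasse, 1982). Toy and Berk use it throughout, and the bound and the idea of cutting a lot down to its warm minimum are theirs. Our contribution is to send the excess to a single period, *the first later one with spare capacity*, and to observe that optimality forces this period to be idle. That observation gives the phases, and the cost of the same move gives the bound. No redistribution, iteration or backward induction is needed.

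In this note, we: (i) prove the theorem from first principles, for every optimal plan and under the assumptions of Section 2; (ii) correct its strict inequality, which fails in boundary cases; and (iii) apply the same move to series that start with positive inventory. Section 2 gives the model, Section 3 the results and Section 4 the conclusions. Examples and proofs are in the Appendices.

## 2. Model: Assumptions and formulation

There are $N$ periods. Period $t$ has demand $D_t$, capacity $R_t$, threshold $Q_t$, unit production cost $c_t$ and unit holding cost $h_t$. Its cold setup cost $K_t$, warm setup cost $k_t$ and unit warming cost $\omega_t$ are non-negative. A feasible plan consists of production quantities $x_t$ and ending inventories $y_t$ with

$$y_t=y_{t-1}+x_t-D_t\ge 0,\qquad 0\le x_t\le R_t,\qquad y_0=y_N=0. \tag{1}$$

A period with $x_t=0$ is *idle* and pays no setup charge. A period with $x_t>0$ pays $s_t(x_{t-1})$, where $s_1\equiv K_1$ (a cold setup) and

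$$s_{t+1}(q)=\begin{cases}K_{t+1} & \text{if } q<Q_t \quad\text{(cold setup)},\\ k_{t+1}+\omega_t(R_t-q) & \text{if } q\ge Q_t\quad\text{(warm setup)}.\end{cases} \tag{2}$$

The problem is to minimize $\sum_t(c_tx_t+h_ty_t)$ plus the setup charges. Put $a_t=c_t+h_t-c_{t+1}$, the saving from making a unit in period $t+1$ instead of period $t$. We assume throughout that, for all $t$:

- **(A1)** $0\le D_t\le R_t$ and $0<Q_t\le R_t$.
- **(A2)** $a_t>\omega_t$.
- **(A3)** $k_{t+1}+\omega_t(R_t-Q_t)\le K_{t+1}$, so that $s_{t+1}$ is non-increasing.
- **(A4)** $R_t\le R_{t+1}$ and $k_t\ge k_{t+1}$.

All four are among the standing assumptions of Toy and Berk (2006). In particular, (A3) is the weak form of their condition $Q_t>\hat Q_t=R_t-(K_{t+1}-k_{t+1})/\omega_t$. They also take $K_t$ to be non-increasing, which we do not need. Parameters with index $N+1$ do not enter the cost. They serve only to define $E_N$ below, and may have any values consistent with the assumptions.

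## 3. Structural results

We first recall the terminology of Toy and Berk (2006). Let $u$ be a period with a cold setup, and let $v$ be the next such period, or $N+1$ if there is none. Periods $u,\dots,v-1$ form a *production series* $\Psi_{uv}$. Since thresholds are positive, a setup after an idle period is cold. The production periods of the series are therefore consecutive, say $u,\dots,m$, and $x_t\ge Q_t$ for $u\le t<m$.

Period $t$ is *capacitated* if $x_t=R_t$ and $[D_t-y_{t-1}]^+<R_t$, or equivalently if $x_t=R_t$ and $y_t>0$. Let $r\ge0$ be the number of successive capacitated periods at the end of $u,\dots,m$. Finally, define

$$L_t=\max\big(Q_t,[D_t-y_{t-1}]^+\big),\qquad E_t=L_t+\frac{k_{t+1}+\omega_t(R_t-L_t)}{a_t}. \tag{3}$$

Here $L_t$ is the least output that meets demand and keeps the process warm. The quantity $E_t$ is the economic bound, Equation (6) of Toy and Berk, rearranged. By (A1) we have $L_t\le R_t$, and hence $L_t\le E_t$.

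The whole argument rests on the following lemma.

**Lemma 1.** *Assume (A1)–(A4). Suppose that $x_t>L_t$ in an optimal plan, and let $m$ be the last production period of the series containing $t$. Then periods $t+1,\dots,m$ are all capacitated, and $x_t\le E_t$.*

**Proof.** See Appendix B. ∎

**Theorem 1.** (*The optimal production quantity theorem.*) *Assume (A1)–(A4). In every production series $\Psi_{uv}$ of every optimal plan:*

(i) *$x_t=\max(Q_t,[D_t-y_{t-1}]^+)$ for $u\le t\le m-r-1$.*

(ii) *If $n=m-r\ge u$, then*
$$x_n=\sum_{i=n}^{v-1}D_i+y_{v-1}-y_{n-1}-\sum_{i=n+1}^{m}R_i\ \le\ \min(E_n,R_n).$$

(iii) *$x_t=R_t\le E_t$ for $m-r+1\le t\le m$. These periods include every capacitated period $t$ of the series with $Q_t<R_t$.*

(iv) *The inequality in (ii) is strict unless one of the following holds:*

- (a) *$D_n=R_n$ and $y_{n-1}=0$;*
- (b) *$k_{n+1}=\omega_n=0$ and $x_n=L_n$;*
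- (c) *$r=0$, $x_m>L_m$, and moving $x_m-L_m$ units from period $m$ to period $m+1$ gives another optimal plan.*

**Proof.** See Appendix B. ∎

Toy and Berk state the theorem for series with $y_{u-1}=y_{v-1}=0$. The formula in (ii) is then theirs, and their positive part is redundant because $x_n>0$. They reach this case by absorbing the two inventories into $D_u$ and $D_{v-1}$. Doing so leaves $L_t$ and $E_t$ unchanged for $t<v-1$ and can only raise them for $t=v-1$, so the bounds above also hold after that normalization. The condition $Q_t<R_t$ in (iii) is the one in their Corollary 1, and Appendix A shows that it is needed.

We next turn to the way in which series fit together. A *production sequence* runs from one cold setup with zero entering inventory up to the next, or to the end of the horizon. A series is *capacity constrained* if $x_t=R_t$ for $u\le t\le m$. The following is Theorem 3 of Toy and Berk.

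**Theorem 2.** (*Capacity-constrained series theorem.*) *Assume (A1)–(A4). In an optimal plan, every series with $y_{u-1}>0$ is capacity constrained. Thus only the first series of a production sequence can fail to be capacity constrained.*

**Proof.** See Appendix B. ∎

When warm setups have no fixed cost, the two proofs give the form of plan on which their forward algorithm is based.

**Corollary 1.** *Assume (A1)–(A4) and $k_t=0$ for all $t$. Then every series of an optimal plan has $y_{u-1}=y_{v-1}=0$, and $x_t=L_t$ for $u\le t<m$.*

**Proof.** See Appendix B. ∎

### 3.1. *A digression: The strict inequality*

Part (ii) is printed in Toy and Berk (2006) with $<$ in place of $\le$. That version is false: Appendix A shows equality in each of the cases (a)–(c), under all of their assumptions. Their proof of (ii) appeals to their Lemma 1, which asserts only a weak bound. The strict form is recovered by excluding degenerate data and breaking ties in favor of later production.

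**Corollary 2.** *Assume (A1)–(A4), and suppose that $D_t<R_t$ and $k_{t+1}+\omega_t>0$ for all $t$. Among the optimal plans there is one that minimizes $\sum_t y_t$, and in any such plan the inequality in Theorem 1(ii) is strict.*

**Proof.** See Appendix B. ∎

## 4. Conclusions and future work

Under (A1)–(A4), the form of an optimal production series and the economic bound both follow from postponing excess output to the first period with spare capacity. The proof also shows where each assumption is used: the order of the phases needs only (A1)–(A3), while (A4) enters only through the bound $E_t$. We have not examined whether the argument carries over to the model with lost sales and setup times of Berk *et al.* (2008).

## Appendices

### Appendix A: Illustrative examples

All parameters except demand are constant over time. Unless stated otherwise, $c=0$, $h=1$, $\omega=1/2$, $K=30$, $k=6$, $Q=5$ and $R=10$. Thus $a_t=1$.

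*The three phases.* Let $\mathbf D=(3,4,9,6)$. Any plan with two cold setups costs at least 60. With one cold setup, Theorem 1 leaves only $(5,5,6,6)$, of cost 60, and $(5,7,10,0)$, of cost 59. The latter is optimal. It consists of a threshold lot, a residual lot and one capacitated lot.

*Equality in case (a).* Let $\mathbf D=(10,0)$. The only feasible plan is $(10,0)$. Since $y_1=0$, we have $r=0$, and $x_1=R_1=\min(E_1,R_1)$.

*Equality in case (b).* Let $k=\omega=0$ and $\mathbf D=(7,0)$. The only feasible plan is $(7,0)$. It has $r=0$ and $x_1=E_1=7$.

*Equality in case (c).* Let $k=1$ and $\mathbf D=(6,3)$, so that $E_1=9$. The plan $(q,9-q)$ costs $30+q/2$ for $6\le q<9$, and $(9,0)$ costs 33. Both $(6,3)$ and $(9,0)$ are therefore optimal, and the latter has $r=0$ and $x_1=E_1$.

*The condition $Q_t<R_t$ in (iii).* Let $Q=10$ and $\mathbf D=(9,6)$. The plan $(10,5)$ costs 37, and every other plan has two cold setups. Its first period is capacitated but its second is not, so the first period falls under part (i).

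### Appendix B: Proofs

We begin with two elementary observations.

*Spare capacity.* If $y_t>0$, there is a first period $j>t$ with $x_j<R_j$, and

$$y_t\le y_{t+1}\le\dots\le y_{j-1}. \tag{4}$$

Indeed, by (A1) inventory cannot fall in a period that runs at capacity, whereas $y_N=0$.

*Postponement.* Move $\varepsilon>0$ units of production from period $t$ to a later period $j$. This lowers $y_t,\dots,y_{j-1}$ by $\varepsilon$, so it is feasible if $\varepsilon\le\min(x_t,R_j-x_j,y_t,\dots,y_{j-1})$. It saves $(a_t+\dots+a_{j-1})\varepsilon$ in production and holding costs. Only the setup charges of periods $t$, $t+1$, $j$ and $j+1$ can change. The charge of period $t$ cannot rise, and by (A3) neither can that of period $j+1$. Let $\Delta$ be the total increase in the charges of periods $t+1$ and $j$, counted once if they coincide. If the plan is optimal and the move is feasible, then

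$$a_t\varepsilon\le(a_t+\dots+a_{j-1})\varepsilon\le\Delta. \tag{5}$$

**Proof of Lemma 1.** Put $e=x_t-L_t>0$. Since $L_t\ge D_t-y_{t-1}$, we have $y_t\ge e$. Let $j$ be the first period after $t$ with $x_j<R_j$, and postpone $\varepsilon=\min(e,R_j-x_j)$ units from $t$ to $j$. This is feasible by (4). Period $t$ still makes at least $L_t\ge Q_t$, so any setup in period $t+1$ is warm both before and after the move.

Suppose that $x_j>0$. Then no setup is created, and the only contribution to $\Delta$ is the extra warming charge paid in period $t+1$. Thus $\Delta=\omega_t\varepsilon<a_t\varepsilon$, contrary to (5). Hence $x_j=0$.

Periods $t+1,\dots,j-1$ run at capacity, have warm setups and, by (4), end with positive inventory. Since period $j$ is idle, it follows that $j=m+1$ and that periods $t+1,\dots,m$ are capacitated.

Moreover, $e\le R_t\le R_j$, so $\varepsilon=e$. The move creates a warm setup in period $j$, and (2) gives

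$$\Delta=\begin{cases}k_{t+1}+\omega_t(R_t-L_t) & \text{if } j=t+1,\\ k_j+\omega_t e & \text{if } j>t+1,\end{cases} \tag{6}$$

where the second line uses $x_{j-1}=R_{j-1}$. Since $k_j\le k_{t+1}$ and $e\le R_t-L_t$, in both cases

$$\Delta\le k_{t+1}+\omega_t(R_t-L_t)=a_t(E_t-L_t). \tag{7}$$

Now (5) gives $e\le E_t-L_t$, that is, $x_t\le E_t$. ∎

**Proof of Theorem 1.** Every period satisfies $x_t\le E_t$, because either $x_t\le L_t\le E_t$ or Lemma 1 applies.

(i) Let $u\le t<m-r$. The setup in period $t+1$ is warm and $y_t\ge0$, so $x_t\ge L_t$. Period $m-r$ is among $t+1,\dots,m$ and is not capacitated, so Lemma 1 excludes $x_t>L_t$.

(ii) Sum the balance equations (1) over periods $n,\dots,v-1$, and use $x_n\le E_n$ and $x_n\le R_n$.

(iii) The last $r$ production periods have $R_t=x_t\le E_t$. If $t$ is any capacitated period with $Q_t<R_t$, then $x_t=R_t>L_t$. By Lemma 1, all of $t,\dots,m$ are capacitated, so $t\ge m-r+1$.

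(iv) Suppose that equality holds in (ii). If $x_n=R_n$, then $y_n=0$, because period $n$ is not capacitated. Thus $D_n=R_n+y_{n-1}$, and (A1) gives (a).

Otherwise $L_n\le E_n=x_n<R_n$. If $x_n=L_n$, then (3) gives (b). If $x_n>L_n$, apply the move of Lemma 1 with $t=n$. By (7), $\Delta\le a_ne$, so equality holds throughout (5). As every $a_i$ is positive, this forces $j=n+1$, that is, $n=m$. It also shows that the move does not increase the total cost. This is (c). ∎

**Proof of Theorem 2.** Suppose that $y_{u-1}>0$. Let $t$ be the last production period before $u$, which exists because $y_0=0$. Then $y_t\ge\dots\ge y_{u-1}>0$. Let $j$ be the first period after $u-1$ with $x_j<R_j$. By (4), applied at $u-1$, a small postponement from $t$ to $j$ is feasible.

The charge in period $t+1$ does not change: either that period is idle and stays idle, or it is period $u$ and stays cold. If $x_j>0$, the charge in period $j$ does not change either, and $\Delta=0$ contradicts (5). Hence $x_j=0$. Thus $j=m+1$, and periods $u,\dots,m$ all run at capacity. Finally, every series of a sequence other than the first has $y_{u-1}>0$ by definition. ∎

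**Proof of Corollary 1.** If $y_{u-1}>0$, the move in the proof of Theorem 2 has $\Delta=s_{m+1}(R_m)=k_{m+1}=0$, contrary to (5). So every series starts with zero inventory, and since $y_N=0$, every series also ends with zero inventory.

For $u\le t<m$ we have $x_t\ge L_t$, as in Theorem 1(i). If $x_t>L_t$, the second line of (6) gives $\Delta=\omega_te<a_te$, again contrary to (5). ∎

**Proof of Corollary 2.** The feasible set is compact, and it contains the plan $x_t=D_t$. The setup charge of period $t$ is the product of the indicator of $x_t>0$ and $s_t(x_{t-1})$. Both factors are non-negative and lower semicontinuous, the second by (A3). The total cost is therefore lower semicontinuous, so the optimal plans form a non-empty compact set, on which $\sum_t y_t$ attains its minimum.

Take a plan that attains it. The hypotheses exclude cases (a) and (b) of Theorem 1(iv). Case (c) would give an optimal plan with smaller total inventory, so it is excluded as well. ∎
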